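# Degrees of freedom of sparse least trimmed squares regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Information criteria for robust sparse regression often measure the complexity of a fit by its number of nonzero coefficients. The practice comes from the lasso, where this count is an unbiased estimate of the degrees of freedom. This paper asks whether it carries over to the sparse least trimmed squares (LTS) estimator, which searches through exponentially many subsets of the observations. We prove that the degrees of freedom of an $L_1$-penalized estimator never exceed the expected count, for any continuous loss of polynomial growth. Equality holds for all designs and penalties if and only if the loss is convex. For sparse LTS the inequality is strict on almost every design, no unbiased estimate of the degrees of freedom exists, and they can be negative. For Gaussian designs with $p\gg n$ and a model size proportional to $n$, the count is too large by an explicit factor, which is 2.71 at 25% trimming. The proofs rest on a change of variables formula that also yields finite-sample confidence regions.

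## 1. Introduction

A penalized regression estimator cannot be used until its penalty parameter has been chosen. For robust estimators cross-validation is expensive, so the choice is often made with an information criterion, which requires a measure of model complexity. Let $X$ be a fixed $n\times p$ design with rows $x_i'$ and columns $X_j$, and let

$$y=\mu+\varepsilon,\qquad \varepsilon\sim N(0,\sigma^2I_n). \tag{1.1}$$

Both $X$ and $\mu$ are arbitrary, so leverage points and shifted responses are allowed. The *degrees of freedom* of a vector of fitted values $\hat y$ are [Efron (1986)]

$$df=\frac1{\sigma^2}\sum_{i=1}^n\operatorname{Cov}(\hat y_i,y_i)=\frac1{\sigma^2}E(\varepsilon'\hat y). \tag{1.2}$$

For the lasso, $df$ is the expected number of nonzero coefficients [Zou, Hastie and Tibshirani (2007), Tibshirani and Taylor (2012), Dossal et al. (2013)]. Formulas are also available for $L_1$-penalized quantile regression [Li and Zhu (2008)] and for smooth convex losses [Vaiter et al. (2017)]. All of these results use the convexity of the problem.

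Highly robust losses are not convex. Alfons, Croux and Gelper (2013) combined the lasso with the LTS estimator of Rousseeuw (1984) and defined *sparse LTS* as the minimizer of

$$\min_{|H|=h}\ \sum_{i\in H}(y_i-x_i'\beta)^2+h\lambda\|\beta\|_1, \tag{1.3}$$

where $H$ runs through the subsets of $\{1,\dots,n\}$ of size $h$. They select $\lambda$ by a BIC in which the degrees of freedom are the number of nonzero coefficients, with a reference to the result for the lasso. But sparse LTS is the best of $\binom nh$ lasso fits, and it jumps when the optimal subset changes. To our knowledge, it has not been asked what these jumps do to the degrees of freedom.

Earlier work on discontinuous estimators suggests that the count should be too small. Best subset selection with orthogonal predictors has more degrees of freedom than active variables [Tibshirani (2015)]. For least squares over a closed set, the jumps make a nonnegative contribution [Hansen and Sokol (2014)], and $df$ can exceed the dimension by an arbitrary amount [Janson, Fithian and Hastie (2015)]. The closest general result is due to Mikkelsen and Hansen (2018). For piecewise Lipschitz estimators they write the contribution of the jumps as a sum of surface integrals, whose sign is not determined in general.

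We show that for sparse LTS the count is too *large*: searching over subsets of observations lowers the degrees of freedom. The reason has little to do with trimming. We consider any minimizer of

$$L(y-X\beta)+\theta\|\beta\|_1,\qquad\theta>0, \tag{1.4}$$

where $L:\mathbb R^n\to[0,\infty)$ is continuous and grows at most polynomially. Nothing else is assumed. Sparse LTS is the case in which $L$ is the sum of the $h$ smallest squares and $\theta=h\lambda$. Other examples are the least median of squares and redescending M-losses with a fixed scale. The lasso identity becomes an inequality for this whole class, and the case of equality characterizes convexity.

Section 2 contains these general results, and Section 3 treats sparse LTS on a fixed design. In Section 4 we compute the bias of the count in high dimensions and draw a consequence for outlier detection. Section 5 allows the penalty parameter to depend on the data, and Section 6 concludes. All proofs are in the Appendix.

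## 2. Degrees of freedom for a general loss

Since the minimizer of (1.4) need not be unique, we fix a convention. Call $r$ *optimal at $y$* if $r=y-X\beta$ for some minimizer $\beta$. Let $\hat r(y)$ be the lexicographically smallest optimal residual vector, and put $\hat y=y-\hat r(y)$. Let $k=k(y)$ be the smallest number of nonzero coefficients of a minimizer with $X\beta=\hat y$. When the minimizer is unique, $\hat y$ and $k$ are the usual fitted values and model size.

For $u>0$, define

$$T_u(y)=\hat r(y)+u\,\hat y(y),\qquad D_u=\{y:\hat r(T_u(y))=\hat r(y)\}.$$

Thus $T_u$ builds a new response by rescaling the fit and keeping the residuals. The set $D_u$ consists of the responses for which refitting returns the same residuals.

**Theorem 1.** *We have $D_u=\mathbb R^n$ for $0<u\le1$. For every $u>0$ and every Borel function $g\ge0$,*

$$\int_{D_u}g(T_u(y))\,u^{k(y)}\,dy=\int_{D_{1/u}}g(y)\,dy. \tag{2.1}$$

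Shrinking the fit therefore never changes the residuals, whereas inflating it may. This asymmetry determines the sign in the next result.

**Theorem 2.** *Consider model (1.1).*

1. *For every loss, design and penalty, $df\le E(k)$.*
2. *Equality holds if and only if the complement of $D_u$ is a Lebesgue null set for every $u>1$. In particular, it holds for all $(\mu,\sigma)$ or for none.*
3. *If $L$ is convex, equality holds for all $X$ and $\theta$. If $L$ is not convex, it fails for some $\theta$ and some design with one column.*

Several ideas behind Theorem 1 have antecedents. Its first assertion is a form of the ray property of nearest points and of optimal transport with a norm cost [Evans and Gangbo (1999)]. Formula (2.1) is an analogue of the local Steiner formula for closed sets of Hug, Last and Weil (2004). For sufficiently regular maps, its Gaussian version is a classical change of measure [Üstünel and Zakai (2000)]. For the lasso, Zhou (2014) uses a related parametrization by the subgradient and the active coefficients. The point here is that the $L_1$ penalty forces the Jacobian $u^k$ without convexity or differentiability of the loss, and without continuity of the fit.

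## 3. The sparse LTS estimator

A small example shows the mechanism. Take $n=2$, $h=1$ and $X=(1,1)'$. Sparse LTS then soft-thresholds the response that is closer to zero. Near $y=(a,-a)'$ with $a>\lambda/2$, raising both responses makes the negative one the closer of the two, so the fit jumps *down*. Jumps of this kind are present on almost every design.

**Theorem 3.** *Let $1\le h<n$ and $\lambda>0$. Suppose that $\max_{i,j}|x_{ij}|>0$ and that some row of $X$ contains exactly one entry of this absolute value. Then the following hold for sparse LTS.*

1. *For all $\mu$ and $\sigma$, $df<E(k)$.*
2. *Even if $\sigma$ is known, no statistic is unbiased for $df$ for all $\mu\in\mathbb R^n$.*
3. *The degrees of freedom are not bounded below: $\inf_{\mu,\sigma}df=-\infty$.*

The condition on $X$ holds with probability one if the entries have a joint density. Part 2 shows that the bias cannot be removed by a more careful way of counting.

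## 4. High-dimensional data

We now determine the size of the bias when $p\gg n$. For $0<\alpha<1$, let $\phi$ and $\Phi$ be the standard normal density and distribution function, and put

$$q=\Phi^{-1}\Big(\frac{1+\alpha}2\Big),\qquad e_\alpha=\int_{-q}^qt^2\phi(t)\,dt,\qquad \ell=\sqrt{2\log(p/n)}.$$

In this section the design is random, and $df$ is computed conditionally on $X$.

**Theorem 4.** *Let $X$ have independent $N(0,1)$ entries, independent of $\varepsilon$, and let $\mu=X\beta^0$. Suppose that $\sigma$ is fixed, $n\to\infty$, $p/n\to\infty$, $h/n\to\alpha$, and*

$$\ell\,\|\beta^0\|_1=o(\sqrt n),\qquad \frac{h\lambda}{2\sigma\ell\sqrt{ne_\alpha}}\to\kappa\in(0,1).$$

*Then sparse LTS satisfies, in probability,*

$$\frac kn\to(1-\kappa)\alpha,\qquad\frac{df}n\to(1-\kappa)e_\alpha,\qquad\frac{E(k\mid X)}{df}\to\frac\alpha{e_\alpha}. \tag{4.1}$$

*Moreover,*

$$\frac1n\sum_{i=1}^n\Big(\hat r_i-\kappa\varepsilon_i1\{|\varepsilon_i|\le q\sigma\}-\varepsilon_i1\{|\varepsilon_i|>q\sigma\}\Big)^2\to0. \tag{4.2}$$

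The condition on $\beta^0$ holds for bounded $\|\beta^0\|_2$ and $o(n/\ell^2)$ nonzero coefficients. As $\kappa$ varies, the model size ranges over all fixed fractions of $h$. Throughout this range the count is too large by the same factor $\alpha/e_\alpha$. The factor is 2.71 for $\alpha=0.75$ and 7.01 for $\alpha=0.5$. It is the square of the consistency factor of the LTS scale.

The count does estimate something else. By (4.1) and (4.2), the retained residuals are shrunk by the factor $1-k/h$, while the trimmed ones are not shrunk at all. This matters for the reweighting step of Alfons, Croux and Gelper (2013). They center the residuals at their mean over the optimal subset. They then compute $\hat\sigma_{\rm raw}$ as $\sqrt{\alpha/e_\alpha}$ times the root mean square of the $h$ centered residuals smallest in absolute value. An observation is flagged if its centered residual exceeds $c\,\hat\sigma_{\rm raw}$ in absolute value, with $c=2.24$.

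**Corollary 1.** *Under the conditions of Theorem 4 and for $c>q$, we have $\hat\sigma_{\rm raw}\to\kappa\sigma$ in probability, and the fraction of flagged observations converges in probability to $2\Phi(-\max\{q,c\kappa\})$.*

For $\alpha=0.75$, all but a vanishing fraction of the trimmed observations are flagged once $k/h$ exceeds $1-q/c\approx0.49$, although the data contain no outliers. In the NCI-60 analysis of that paper, $n=59$, $h=45$ and $k=32$, and 13 of the 14 trimmed observations are flagged. Gene expression data do not satisfy our assumptions, and we make no claim about those 13 cell lines. But clean data can produce such a proportion of flags, so the proportion alone is not evidence of contamination.

## 5. Choice of the penalty parameter

Theorem 2 concerns a fixed penalty. Theorem 1 also gives exponential inequalities, and these remain useful after tuning. Consider $M$ estimators of the form (1.4), specified in advance. They may differ in the penalty, the subset size or the loss. For $0<s<1$, put $a_s=-s^{-1}\log(1-s)$, which tends to 1 as $s\to0$.

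**Corollary 2.** *Consider model (1.1) and fix $s,\delta\in(0,1)$.*

1. *If $\hat y$ and $k$ belong to an estimator chosen from the list by any measurable rule, then*
$$df\le a_sE(k)+\frac s{2\sigma^2}E\|\hat y-\mu\|^2+\frac{\log M}s.$$
2. *With probability at least $1-\delta$, all $M$ estimators satisfy*
$$\|\hat y-\mu\|^2\le\frac{\|\hat r\|^2}{1-s}+a_s\sigma^2(2k-n)+\frac{2\sigma^2}s\log\frac M\delta.$$

Part 1 covers selection on a fixed grid by a robust BIC or by trimmed cross-validation. In part 2, take $s=\{\log(M/\delta)/n\}^{1/2}$ and suppose that $s\le1/2$. The right-hand side is then Mallows' statistic $\|\hat r\|^2+\sigma^2(2k-n)$ plus a term of order $(\sigma^2+\|\hat r\|^2/n)\sqrt{n\log(M/\delta)}$. For known $\sigma$ this gives a confidence ball for $\mu$, with no condition on $X$ or $p$. The confidence regions of Bellec and Zhang (2021) require a weakly differentiable fit, which sparse LTS is not.

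## 6. Conclusions and discussion

The number of nonzero coefficients is a conservative estimate of the degrees of freedom for every estimator of the form (1.4). It is unbiased for all designs and penalties exactly when the loss is convex. For sparse LTS the bias cannot be removed, and in high dimensions it can be larger than the degrees of freedom themselves.

The results concern global minimizers. Theorems 1 and 2 also apply to the best fit over any fixed family of subsets, since this defines a continuous loss. They do not apply to an arbitrary fixed point of the concentration steps, nor to the reweighted estimator. We also make no claim about the consistency of the BIC, which involves the trimmed scale as well as the count. Finally, the limit of $E(k\mid X)/df$ remains open when $p/n$ is bounded or $k=o(n)$.

## Appendix: Proofs

Let $\|v\|_X=\min\{\|\beta\|_1:X\beta=v\}$, with value $\infty$ outside the column space of $X$. The optimal residual vectors at $y$ are the minimizers of

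$$F_y(r)=L(r)+\theta\|y-r\|_X.$$

They form a nonempty compact set that depends upper semicontinuously on $y$. Minimizing the coordinates in turn shows that $\hat r$ is Borel [Aliprantis and Border (2006), Theorem 18.19]. Every minimizer of (1.4) satisfies $\theta\|\beta\|_1\le L(y)$, so $\hat y$ grows at most polynomially.

Order the subsets of $\{1,\dots,p\}$ by increasing size. For $v$ in the column space, let $S(v)$ be the first subset that supports a representation $v=X\beta$ with $\|\beta\|_1=\|v\|_X$. The map $S$ is Borel, $S(uv)=S(v)$ for $u>0$, and $k=|S(\hat y)|$. The columns indexed by $S(v)$ are linearly independent. Otherwise we could move $\beta$ along a null vector, without increasing its norm, until a coefficient vanishes.

### A.1. The change of variables

**Lemma 1.** *Let $\beta$ be a minimizer at $y$ with residual vector $r=\hat r(y)$. If $\gamma_j=u_j\beta_j$ with $0\le u_j\le1$ for all $j$, then $\hat r(r+X\gamma)=r$.*

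*Proof.* Put $\tilde y=r+X\gamma=y-X(\beta-\gamma)$, and note that $\|\beta\|_1=\|\gamma\|_1+\|\beta-\gamma\|_1$. For every $\tilde r$, the triangle inequality gives

$$F_{\tilde y}(\tilde r)\ge F_y(\tilde r)-\theta\|\beta-\gamma\|_1\ge F_y(r)-\theta\|\beta-\gamma\|_1=L(r)+\theta\|\gamma\|_1\ge F_{\tilde y}(r).$$

Hence $r$ is optimal at $\tilde y$. If $\tilde r$ is also optimal at $\tilde y$, equality holds throughout, so $\tilde r$ is optimal at $y$. Thus $r$ is still the lexicographically smallest optimal vector. ∎

*Proof of Theorem 1.* The first assertion follows from Lemma 1. For $y\in D_u$, the fit at $T_u(y)$ is $u\hat y(y)$. Therefore $T_u$ is a bijection from $D_u$ onto $D_{1/u}$, with inverse $T_{1/u}$, and it preserves both $\hat r$ and $S(\hat y)$.

Fix a set $S$ of linearly independent columns, let $W$ be their span, and let $A_S=\{y:S(\hat y(y))=S\}$. Fix $w\in W^\perp$. For $y\in A_S\cap(w+W)$, both $\hat r(y)$ and $T_u(y)$ lie in $w+W$. Let $\beta$ be the minimizer with support $S$ and fit $\hat y$. By Lemma 1, the function $\hat r$ equals $\hat r(y)$ on

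$$\Big\{\hat r(y)+\sum_{j\in S}u_j\beta_jX_j:\ 0<u_j<1\Big\}.$$

This is a nonempty, relatively open subset of $w+W$. The subsets belonging to different values of $\hat r$ are disjoint. Consequently, $\hat r$ takes only countably many values on $A_S\cap(w+W)$.

On the level set $\hat r=r$, we have $T_u(y)=r+u(y-r)$. This is a dilation of $w+W$ with Jacobian $u^{|S|}$. Summing over the level sets gives (2.1) on $A_S\cap(w+W)$, with Lebesgue measure on $w+W$. Integrate over $w$ and sum over $S$. ∎

### A.2. Proof of Theorem 2

*Part 1.* In (2.1), take $u=1-s$ and let $g$ be the density of $y$. Since $T_u(y)=y-s\hat y$, for every $s<1$ we obtain

$$E\Big[1\{y\in D_{1-s}\}(1-s)^k\exp\Big(\frac{s\,\varepsilon'\hat y}{\sigma^2}-\frac{s^2\|\hat y\|^2}{2\sigma^2}\Big)\Big]=P(y\in D_{1/(1-s)}). \tag{A.1}$$

For $s>0$ the indicator equals one. Jensen's inequality gives

$$s\,df+E(k)\log(1-s)-\frac{s^2E\|\hat y\|^2}{2\sigma^2}\le-P(y\notin D_{1/(1-s)}).$$

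Dividing by $s$, we find

$$E(k)-df\ge\limsup_{s\downarrow0}\frac1sP(y\notin D_{1/(1-s)})\ge0. \tag{A.2}$$

*Part 2.* If every $D_u$ has a null complement, the same argument applies to (A.1) with $s<0$. Division by $s$ now gives $df\ge E(k)$.

For the converse, let $\tau(y)=\sup\{u:y\in D_u\}$. By Lemma 1, $y\in D_u$ whenever $u<\tau(y)$, so $\tau$ is Borel. For $y\in D_u$ we have $\tau(T_u(y))=\tau(y)/u$. Suppose that some $D_v$ with $v>1$ has a complement of positive measure. For a large constant $C$, the set

$$K=\{y:\tau(y)\le v,\ \|\hat r(y)\|+\tau(y)\|\hat y(y)\|\le C\}$$

is then bounded and has positive volume.

For an integer $m$, put $u=v^{1/m}$. Partition $K$ into $K_0=K\cap\{\tau\le u\}$ and $K_i=K\cap\{u^i<\tau\le u^{i+1}\}$ for $1\le i<m$. If $y\in K_i$, then $y\in D_{u^i}$ and $T_{u^i}(y)\in K_0$. Formula (2.1) with $g=1_{K_0}$ gives $\operatorname{vol}(K_i)\le\operatorname{vol}(K_0)$. Hence $\operatorname{vol}(K_0)\ge\operatorname{vol}(K)/m$.

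The set $K_0$ is disjoint from $D_{u^2}$, and the density of $y$ is bounded away from zero on $K$. Taking $s=1-u^{-2}\le2(\log v)/m$ shows that the upper limit in (A.2) is positive.

*Part 3, convex losses.* Let $u>1$, $r=\hat r(y)$, $\tilde y=T_u(y)$ and $\tilde r=\hat r(\tilde y)$. Put $\bar r=r+(\tilde r-r)/u$, so that $y-\bar r=(\tilde y-\tilde r)/u$. By convexity,

$$F_y(\bar r)\le\Big(1-\frac1u\Big)L(r)+\frac1uF_{\tilde y}(\tilde r)\le\Big(1-\frac1u\Big)L(r)+\frac1uF_{\tilde y}(r)=F_y(r).$$

Equality must hold throughout. Thus $\bar r$ is optimal at $y$, and $r$ is optimal at $\tilde y$. In lexicographic order, the second fact gives $\tilde r\preceq r$ and hence $\bar r\preceq r$. The first fact then forces $\bar r=r$. So $\tilde r=r$, and $D_u=\mathbb R^n$ for all $u$.

For nonconvex losses we use the following consequence of part 2.

**Lemma 2.** *If $df=E(k)$, then at every $y$ there is a minimizer $\beta$ such that $u\beta$ is a minimizer at $y+(u-1)X\beta$ for all $u>0$.*

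*Proof.* By part 2, $\tau=\infty$ almost everywhere, so the assertion holds on a dense set. Minimizers are locally bounded in $y$, and limits of minimizers are minimizers. Hence the set on which the assertion holds is closed. ∎

*Part 3, nonconvex losses.* Choose $w$ and $x\ne0$ such that $f(t)=L(w+tx)$ is not convex, and take $X=x$. Let $f_c$ be the largest convex minorant of $f$. Choose $b$ with $d=f(b)-f_c(b)>0$, and let $m$ be a subgradient of $f_c$ at $b$. Reversing $x$ if necessary, assume $m\ge0$.

Suppose that $df=E(k)$ for every $\theta>m$, and apply Lemma 2 at $y=w+bx$. Put $t_0=b-\beta$. For every $u>0$, the point $t_0$ minimizes $f(t)+\theta|t_0+u\beta-t|$. If $\beta>0$, letting $u\to\infty$ shows that $\theta$ is a subgradient of $f_c$ at $t_0<b$, which contradicts $\theta>m$. If $\beta<0$, then $-\theta$ is a subgradient at $t_0>b$, which contradicts $m\ge0$. So $\beta=0$, and letting $\theta\downarrow m$ yields

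$$f(t)\ge f(b)-m|t-b|\qquad\text{for all }t.$$

If $m=0$, this contradicts $d>0$. If $m>0$, put $l(t)=f_c(b)+m(t-b)$ and $t_1=b+d/(4m)$. Then $f\ge l+d/2$ on $(-\infty,t_1]$. Consider the affine function $l_\eta=(1-\eta)l+\eta\,l(t_1)$. On $[t_1,\infty)$ we have $l_\eta\le l\le f$. On $(-\infty,t_1]$, since $f\ge0$,

$$f\ge(1-\eta)(l+d/2)\ge l_\eta$$

for small $\eta>0$. Thus $l_\eta$ is an affine minorant of $f$ with $l_\eta(b)>f_c(b)$, a contradiction. ∎

### A.3. Proof of Theorem 3

*Part 1.* After reordering and a change of sign, assume that $x_{11}=A=\max|x_{ij}|$ and $|x_{1j}|<A$ for $j>1$. Put $c=\theta/(2A)$, so that $\theta\|\beta\|_1\ge2c|x_i'\beta|$ for all $i$. For $i=1$, equality requires $\beta_j=0$ for all $j>1$. We also use

$$(a-v)^2+2c|v|\ge2c|a|-c^2, \tag{A.3}$$

where for $a>c$ equality holds only at $v=a-c$.

Choose $\tilde c$ with $c<\tilde c<c\sqrt{1+1/h}$. Define $r$ by $r_1=c$, $r_2=\dots=r_h=0$ and $|r_i|=\tilde c$ for $i>h$, with $r_nx_{n1}\le0$. For $t>0$, let $y_t=r+tX_1$ and $\beta_t=(t,0,\dots,0)'$. At the response $y_t$, the objective value of $\beta_t$ is $c^2+2cAt$.

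By (A.3) for the first observation, the objective on the subset $\{1,\dots,h\}$ is at least $c^2+2cAt$, with equality only at $\beta_t$. Every other subset contains an index $i>h$, so its objective is at least $2c(\tilde c-At)-c^2$. For small $t$, therefore, $\beta_t$ is the unique minimizer at $y_t$.

Now take $t=c/(hA)$. The vector $\beta=0$ with the subset $\{2,\dots,h\}\cup\{n\}$ has objective at most

$$\tilde c^2+hA^2t^2=\tilde c^2+c^2/h<c^2+2c^2/h=c^2+2cAt.$$

So $\beta_t$ is not a minimizer for this $t$. The conclusion of Lemma 2 fails, and $df<E(k)$.

*Parts 2 and 3.* Let $\Lambda$ be the divergence of $\hat y$ in the sense of distributions, and let $\phi_\sigma$ be the $N(0,\sigma^2I_n)$ density. By (1.2), $df=(\Lambda*\phi_\sigma)(\mu)$. We first show that $\Lambda$ is not a locally integrable function.

The maps $\hat y$ and $S(\hat y)$ are semialgebraic by the Tarski–Seidenberg theorem. Hence there is an open set $U$ with null complement on which $\hat y$ is continuously differentiable and $S(\hat y)$ is locally constant [Bochnak, Coste and Roy (1998)]. On $U$, the Jacobian matrix of $\hat y$ has its range in the span of the columns $X_j$ with $j\in S(\hat y)$. By Lemma 1 it fixes each of these columns, so its trace is $k$. If $\Lambda$ were a locally integrable function, it would therefore equal $k$ almost everywhere. This would give $df=E(k)$, contrary to part 1.

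Suppose that $\psi(y)$ is unbiased for $df$, and rescale so that $\sigma=1$. Then, for all $\mu$,

$$\int\psi(y)\phi_1(y)\exp(\mu'y)\,dy=\int(y-\mu)'\hat y(y)\phi_1(y)\exp(\mu'y)\,dy.$$

Both sides are entire functions of $\mu$. For imaginary $\mu$ they are the Fourier transforms of $\psi\phi_1$ and $\Lambda\phi_1$. Hence $\Lambda=\psi$, which is impossible.

Finally, suppose that $df$ is bounded below. Since $df\le n$, the functions $\Lambda*\phi_\sigma$ are uniformly bounded. Their distributional limit $\Lambda$ as $\sigma\to0$ is then a bounded function, which is again impossible. ∎

### A.4. Proof of Theorem 4

Steps 1 and 2 use the Gaussian comparison method familiar from convex problems [Thrampoulidis, Oymak and Hassibi (2015), Wang, Donhauser and Yang (2022)]. Step 4 obtains the model size from Theorem 1.

Take $\sigma=1$. Put $\omega=\sqrt{e_\alpha}$ and $b=\kappa\omega$, so that $\theta=h\lambda=2(b+o(1))\ell\sqrt n$. A subscript $H$ on $X$ or on a vector in $\mathbb R^n$ denotes restriction to the rows in $H$. Let $H^*$ index the $h$ smallest $|\varepsilon_i|$. Then $\|\varepsilon_{H^*}\|/\sqrt n\to\omega$ in probability.

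Almost surely, the lasso solution $\hat\beta_H$ on each subset $H$ is unique for every response [Tibshirani (2013)]. Let $\hat H$ index the $h$ smallest $|\hat r_i|$. Then $\hat\beta=\hat\beta_{\hat H}$ is the only minimizer with fit $\hat y$, and it has $k$ nonzero coefficients. Write

$$\Delta=\hat\beta-\beta^0,\qquad\rho=\|\hat r_{\hat H}\|/\sqrt n,\qquad m=\ell\|\Delta\|_1/\sqrt n.$$

For $\xi\in\mathbb R^p$, let $\Gamma(\xi)^2=\sum_j(|\xi_j|-\ell)_+^2$. The function $\Gamma$ is 1-Lipschitz, and

$$|\xi'v|\le\ell\|v\|_1+\Gamma(\xi)\|v\|. \tag{A.4}$$

For standard normal $\xi$, we have $E\Gamma(\xi)^2\le4p\phi(\ell)/\ell^3=o(n)$.

*Step 1: an upper bound on the objective.* Let $a=\varepsilon_{H^*}/\|\varepsilon_{H^*}\|$ and $\xi=X_{H^*}'a$, which is standard normal. Let $J$ index the $n$ largest entries of $\xi$, and let $\bar\xi$ be their mean. For each $\eta>0$ we have $p\,\Phi(-(1-\eta)\ell)/n\to\infty$, so $\bar\xi\ge(1-o_P(1))\ell$. Put

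$$v=\frac{(1-\kappa)\|\varepsilon_{H^*}\|}{n\bar\xi}\,1_J.$$

The component of $X_{H^*}v$ along $a$ is $(1-\kappa)\varepsilon_{H^*}$. Given $(\varepsilon,\xi)$, the orthogonal component has expected squared norm $(h-1)\|v\|^2=O_P(n/\ell^2)$. Since $\theta\|\beta^0\|_1=o(n)$, the objective at $\beta^0+v$ is at most $n\{b^2+2b(\omega-b)+o_P(1)\}$. The objective at $\hat\beta$ is at least $n\{\rho^2+2(b+o(1))m-o(1)\}$. Consequently,

$$(\rho-b)^2+2b(\rho+m)\le2b\omega+o_P(1). \tag{A.5}$$

*Step 2: a lower bound.* We use Theorem 1.1 of Gordon (1985) in the following form. Let the matrix $G$, the vectors $g$ and $\zeta$, and the scalar $z$ be independent and standard normal. For finite families of unit vectors $w_i$ and $a_{ij}$ and real numbers $c_i$,

$$P(\forall i\ \exists j:\ a_{ij}'Gw_i+z\ge c_i)\ge P(\forall i\ \exists j:\ g'a_{ij}+\zeta'w_i\ge c_i).$$

Indeed, the covariances of the two processes differ by $(1-w_i'w_l)(1-a_{ij}'a_{lt})$, which is nonnegative and vanishes for $i=l$.

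Take $G=(\varepsilon,X)$. Let $i$ run through pairs of a subset $H$ and a unit vector $w=(w_0,-v')'$. Let the $a_{ij}$ be the unit vectors supported on $H$, and put $c_i=(\omega-\eta)\sqrt n-\ell\|v\|_1$. The inequality extends to these compact index sets by approximation with finite nets.

Write $\zeta=(\zeta_0,\xi')'$. By (A.4), the event on the right occurs if

$$\min_H\|g_H\|-|\zeta_0|-\Gamma(\xi)\ge(\omega-\eta)\sqrt n.$$

The three terms are 1-Lipschitz, with medians $(\omega+o(1))\sqrt n$, $O(1)$ and $o(\sqrt n)$. For fixed $\eta>0$, Gaussian concentration shows that this event fails with probability exponentially small in $n$. The same is true of the event $z\le\eta\sqrt n$. By homogeneity in $w$, outside an event of exponentially small probability,

$$\rho+m\ge(\omega-2\eta)\sqrt{1+\|\Delta\|^2}. \tag{A.6}$$

Since $\eta$ is arbitrary, (A.5) and (A.6) give, in probability,

$$\rho\to b,\qquad\rho+m\to\omega,\qquad\|\Delta\|\to0. \tag{A.7}$$

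*Step 3: residuals and degrees of freedom.* Let $a_H=\varepsilon_H/\|\varepsilon_H\|$. Concentration and a union bound over at most $2^n$ subsets give $\max_H\Gamma(X_H'a_H)=O_P(\sqrt n)$. By (A.4) and (A.7),

$$\|\varepsilon_{H^*}\|\le\|\varepsilon_{\hat H}\|=a_{\hat H}'\hat r_{\hat H}+a_{\hat H}'X_{\hat H}\Delta\le a_{\hat H}'\hat r_{\hat H}+\sqrt n\,m+o_P(\sqrt n)\le\sqrt n(\rho+m)+o_P(\sqrt n).$$

Both ends are $\omega\sqrt n+o_P(\sqrt n)$. Hence $a_{\hat H}'\hat r_{\hat H}/\sqrt n\to b$. Together with $\rho\to b$, this yields

$$\|\varepsilon_{\hat H}\|=\omega\sqrt n+o_P(\sqrt n),\qquad\|\hat r_{\hat H}-\kappa\varepsilon_{\hat H}\|=o_P(\sqrt n). \tag{A.8}$$

Let $\hat q$ be the $h$th smallest $|\varepsilon_i|$. Then

$$\sum_{i\in\hat H\triangle H^*}|\varepsilon_i^2-\hat q^2|=\|\varepsilon_{\hat H}\|^2-\|\varepsilon_{H^*}\|^2=o_P(n).$$

The fraction of indices with $|\varepsilon_i^2-\hat q^2|\le\eta$ is $O(\eta)+o_P(1)$. Therefore

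$$|\hat H\triangle H^*|=o_P(n). \tag{A.9}$$

For each fixed $H$, the rows outside $H$ are independent of $\hat\beta_H$. With the convention $0/0=0$, the variable

$$Z=\max_H\frac{\|X_{H^c}(\hat\beta_H-\beta^0)\|}{\sqrt n\,\|\hat\beta_H-\beta^0\|}$$

is a maximum of at most $2^n$ variables, each stochastically bounded by $\chi_{n-h}/\sqrt n$. So all its moments are bounded, and $\|X_{\hat H^c}\Delta\|=o_P(\sqrt n)$. Combining this with (A.8), (A.9) and $\sum\varepsilon_i^4=O_P(n)$ proves (4.2). In particular,

$$\varepsilon'X\Delta/n=\varepsilon'(\varepsilon-\hat r)/n\to(1-\kappa)e_\alpha$$

in probability.

To pass to expectations, compare the objective at $\hat\beta$ with that at $\beta^0$. This gives $\rho^2+2(b+o(1))m\le\|\varepsilon\|^2/n+o(1)$, so $\rho$ and $m$ have bounded moments. By (A.6) with $\eta=\omega/4$, we have $\|\Delta\|\le2(\rho+m)/\omega$ outside an event of exponentially small probability. On that event we use $\|\Delta\|\le\sqrt n\,m$. Thus $\|\Delta\|$ has bounded moments as well. Since

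$$\|X\Delta\|\le\|\varepsilon\|+\sqrt n(\rho+Z\|\Delta\|),$$

the variables $\varepsilon'X\Delta/n$ are bounded in $L^2$ and hence converge in $L^1$. As $df=E(\varepsilon'X\Delta\mid X)$, the limit of $df/n$ follows.

*Step 4: the model size.* Fix $\delta\in(0,1)$, let $\eta>0$ be small, and put $R=\omega\sqrt n$. For a fixed subset $H$ and $v\in\mathbb R^h$, let $r(v)$ and $k(v)$ be the residual vector and model size of the lasso with design $X_H$ and response $X_H\beta^0+v$. Let $B_H^\pm$ be the set of $v$ satisfying

$$\big|\|v\|-R\big|\le\eta R,\qquad\|r(v)-\kappa v\|\le\eta R,\qquad\pm\{k(v)/h-(1-\kappa)\}\ge\delta.$$

Apply Theorem 1 to this lasso with $u=\exp(\pm4\delta)$. The loss is convex, so $D_u=\mathbb R^h$ by Section A.2. We have

$$T_u(X_H\beta^0+v)-uX_H\beta^0=\{\kappa+u(1-\kappa)\}v+(1-u)\{r(v)-\kappa v\}.$$

On $B_H^\pm$, this vector has norm at most $(1+C\eta)\{\kappa+u(1-\kappa)\}R$, where $C$ depends only on $\delta$. Let $g$ be the indicator of the ball with this radius and center $uX_H\beta^0$. By Hoeffding's lemma and the definition of $B_H^\pm$, respectively,

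$$\kappa+u(1-\kappa)\le\exp\{\pm4\delta(1-\kappa)+2\delta^2\},\qquad u^{k(v)}\ge\exp\{\pm4\delta(1-\kappa)h+4\delta^2h\}.$$

If $V$ denotes the volume of a ball of radius $R$ in $\mathbb R^h$, formula (2.1) gives

$$\operatorname{vol}(B_H^\pm)\le(1+C\eta)^h\exp(-2\delta^2h)\,V.$$

Let $B_H=B_H^+\cup B_H^-$. By rotation invariance of $X_H$, the probability that a fixed vector $v$ of length $tR$ belongs to $B_H$ is a function $\pi(t)$ of $t$ alone. It vanishes for $|t-1|>\eta$. In polar coordinates, $E\operatorname{vol}(B_H)=Vh\int\pi(t)t^{h-1}dt$. For small enough $\eta$, it follows that

$$\int\pi(t)\,dt\le2\exp(-\delta^2h). \tag{A.10}$$

Let $\mathcal H$ be the family of $h$-subsets with $|H\triangle H^*|\le\eta n$. For small $\eta$ it has at most $\exp(\delta^2h/2)$ members. Condition on the direction $\varepsilon/\|\varepsilon\|$. This direction determines $\mathcal H$ and is independent of $(\|\varepsilon\|,X)$.

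With probability tending to one, $\|\varepsilon_H\|/\|\varepsilon\|\ge\omega/2$ for all $H$. The $\chi_n$ densities are uniformly bounded, so on this event the conditional density of $\|\varepsilon_H\|/R$ is $O(\sqrt n)$. By (A.10) and a union bound,

$$P(\varepsilon_H\in B_H\text{ for some }H\in\mathcal H)\le o(1)+O(\sqrt n)\exp(-\delta^2h/2)\to0.$$

By (A.8) and (A.9), with probability tending to one, $\hat H\in\mathcal H$ and $\varepsilon_{\hat H}$ satisfies the first two conditions defining $B_{\hat H}^\pm$. Hence $|k/h-(1-\kappa)|<\delta$ with probability tending to one. Since $k\le n$, the conditional expectation $E(k\mid X)/n$ has the same limit as $k/n$. This completes the proof of (4.1). ∎

### A.5. Proofs of the corollaries

*Proof of Corollary 1.* By (4.2), (A.9) and symmetry, the residual center tends to zero. The root of the sum of the $h$ smallest squares is a 1-Lipschitz function of the residuals. Therefore

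$$\hat\sigma_{\rm raw}^2\to\frac\alpha{e_\alpha}\cdot\frac{\kappa^2\sigma^2e_\alpha}\alpha=\kappa^2\sigma^2.$$

By (4.2), the empirical distribution of $\hat r_i/\sigma$ converges to the law of $\kappa\xi1\{|\xi|\le q\}+\xi1\{|\xi|>q\}$, with $\xi$ standard normal. This law has no atoms. For $c>q$, its mass outside $[-c\kappa,c\kappa]$ is $2\Phi(-\max\{q,c\kappa\})$. ∎

*Proof of Corollary 2.* Let $d=\hat y-\mu$, and note that $T_{1-s}(y)-(1-s)\mu=\varepsilon-sd$. Taking for $g$ in (2.1) the density of $N((1-s)\mu,\sigma^2I_n)$ gives

$$E\exp\Big\{\frac{s\,\varepsilon'd}{\sigma^2}-\frac{s^2\|d\|^2}{2\sigma^2}-sa_sk\Big\}\le1.$$

For the selected estimator, this expectation is at most $M$. Jensen's inequality proves part 1.

Next, $\hat r=\varepsilon-d$ implies

$$\|\varepsilon-sd\|^2=(1-s)\|\varepsilon\|^2+s\|\hat r\|^2-s(1-s)\|d\|^2.$$

Taking for $g$ the density of $N((1-s)\mu,(1-s)\sigma^2I_n)$ therefore gives

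$$E\exp\Big\{\frac s{2\sigma^2}\Big(\|d\|^2-\frac{\|\hat r\|^2}{1-s}\Big)-sa_s\Big(k-\frac n2\Big)\Big\}\le1.$$

Part 2 follows from Markov's inequality and a union bound. ∎
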